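# MINIMAL SIMULATION SCHEDULES FOR WEIGHTED AVERAGES OF MONTE CARLO EM ITERATES IN ANALYTIC EXPONENTIAL FAMILIES

Claude

*Autonomous unpublished manuscript*

Fort and Moulines (2003) showed that a weighted average of the iterates of the Monte Carlo expectation maximization (MCEM) algorithm converges at the rate $M^{-1/2}$, where $M$ is the total number of simulations. Their condition forces some iterations to use far more than $M^{1/2}$ simulations. We determine how far this number can be lowered for curved exponential families that are analytic near a nondegenerate maximum, when the E step is exact sampling or a Markov sampler satisfying an analyticity condition. Deterministic sample sizes bounded by $\bar m(M)$ and deterministic real weights giving the rate $M^{-1/2}$ in all such problems exist if and only if $\bar m(M)/(\log M)^3\to\infty$. The usual asymptotic covariance can then be attained. Below this threshold, we characterize the achievable losses of size $M^{o(1)}$. For schedules $m_n\sim n^\alpha$ with $\alpha\le1$, the rate can also be restored along convergent trajectories, and the least worst-case inflation of the covariance is the square of a binomial coefficient.

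*Key words and phrases.* Monte Carlo EM algorithm, averaging, simulation schedule, lower bound, Richardson extrapolation, Poisson equation.

**Introduction.** The MCEM algorithm of Wei and Tanner (1990) replaces the $n$th E step of the EM algorithm by a mean of $m_n$ simulations. Its behavior depends on the schedule $\{m_n\}$; see Chan and Ledolter (1995) and the reviews by Neath (2013) and Ruth (2024).

For curved exponential families, Fort and Moulines (2003) proposed to average the successive sufficient statistics, with weights proportional to the sample sizes. Put $M_n:=m_1+\dots+m_n$. Their Theorem 8 gives an error of order $M_n^{-1/2}$ for sufficiently regular schedules such that

$$nM_n^{-1/2}\to0. \tag{1}$$

Under (1), the largest sample size is of higher order than $M_n^{1/2}$. For $m_n\sim n^\alpha$, the condition reads $\alpha>1$. It arises because the $n$th iterate has a bias of order $1/m_n$, which positive weights do not remove.

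Canceling such a bias with signed weights is the idea of Richardson extrapolation. It was applied to averaged stochastic gradient descent with two step sizes by Dieuleveut, Durmus and Bach (2020) and Sheshukova et al. (2025), and to linear stochastic approximation with several step sizes by Huo, Chen and Xie (2023). In our setting, an extrapolation of fixed order still leaves a bias that is a power of $1/m_n$. Lemaire and Pagès (2017) and Pagès and Panloup (2018) let the order grow, in multilevel methods based on coupled discretizations. To our knowledge, it was not known how small the sample sizes of averaged MCEM can be.

We show that, for analytic problems, $M^{1/2}$ can be replaced by $(\log M)^3$ at no cost in asymptotic covariance, and that no choice of sample sizes and weights goes further. We also compute the exact price of the polynomial schedules that (1) excludes. The lower bounds concern averages with deterministic weights. They do not apply to nonlinear processing of the simulations, or to other recursions such as that of Delyon, Lavielle and Moulines (1999).

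The upper bounds rest on an approximate solution of the Poisson equation of MCEM that is holomorphic in the inverse sample size. The use of rounded, quadratically spaced nodes to keep an extrapolation stable is close to Low, Kliuchnikov and Wiebe (2019); see Jiao and Han (2020) for the role of bounded coefficients in the jackknife. The main lower bound uses propagation of smallness for holomorphic functions, in the spirit of Borwein and Erdélyi (1997) and Polyanskiy, Suresh and Wu (2017). Brown and Grabovsky (2024) study a related extrapolation problem for Laplace transforms.

Section 1 describes the algorithm and the assumptions. The threshold is stated in Section 2, and polynomial schedules are treated in Section 3. Section 4 develops the Poisson equation, and Sections 5–7 prove the theorems.

## 1. The averaged MCEM algorithm.

**1.1. *Averaging schemes.*** Let $\Theta\subseteq\mathbb R^l$ be open, let $\mathcal S\subseteq\mathbb R^q$ be open and convex, and let $S$ be an $\mathcal S$-valued statistic of the missing data $z$. The likelihood and the posterior distribution are

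$$g(\theta):=\int e^{L(S(z);\theta)}\mu(dz),\qquad \pi_\theta(dz):=\frac{e^{L(S(z);\theta)}}{g(\theta)}\,\mu(dz),$$

where $L(s;\theta):=\phi(\theta)+\langle s,\psi(\theta)\rangle$. Let $\hat\theta(s)$ be the maximizer of $L(s;\cdot)$, and put $\bar S(\theta):=\pi_\theta(S)$ and $G:=\bar S\circ\hat\theta$. The EM algorithm iterates $\hat\theta\circ\bar S$. Starting from $\theta_1$, MCEM computes

$$\tilde S_k:=m_k^{-1}\sum_{j=1}^{m_k}S(Z_j^k),\qquad \theta_{k+1}:=\hat\theta(\tilde S_k).$$

Given the past, $\{Z^k_j\}_{j\ge0}$ is a Markov chain with a fixed initial law $\lambda$ and a kernel $P_{\theta_k}$ that preserves $\pi_{\theta_k}$. Exact sampling is the case $P_\theta(z,\cdot)=\pi_\theta$.

A *scheme with budget $M$* consists of nonrandom positive integers $m_1,\dots,m_n$ with sum at most $M$, and nonrandom real weights $w_1,\dots,w_n$ with sum one. Its output is

$$\Sigma:=\sum_{k=1}^n w_k\tilde S_k .$$

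The parameter is estimated by $\hat\theta(\Sigma)$, to which our limit theorems transfer by the delta method. The weights of Fort and Moulines are $w_k=m_k/M_n$.

**1.2. *Assumptions.*** A model, a sampler and a starting point form an *analytic problem* if the following conditions hold.

**A1.** The maps $\hat\theta$ and $\bar S$ are continuous. For the chain with kernel $P_\theta$, $m^{-1}\sum_{j=1}^mS(Z_j)\to\bar S(\theta)$ in probability, uniformly on compact subsets of $\Theta$.

**A2.** The EM sequence started at $\theta_1$ converges to some $\theta^*\in\Theta$. The maps $\bar S$ and $\hat\theta$ are real analytic near $\theta^*$ and $s^*:=\bar S(\theta^*)$, respectively. The eigenvalues of $\Gamma:=\nabla G(s^*)$ lie in $[0,1)$.

**A3.** There are holomorphic functions $K(\theta,\zeta)=O(|\zeta|^2)$ and $B(\theta,\zeta)=O(|\zeta|)$ on a complex neighborhood of $(\theta^*,0)$, real at real arguments, and constants $C<\infty$ and $\varrho<1$, such that

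$$\Big|\mathbb E_{\lambda,\theta}\exp\Big\langle\zeta,\sum_{j=1}^m\{S(Z_j)-\bar S(\theta)\}\Big\rangle-e^{mK(\theta,\zeta)+B(\theta,\zeta)}\Big|\le C\varrho^m$$

for all $m\ge1$ and all $(\theta,\zeta)$ in this neighborhood with $\theta$ real.

The condition on $\Gamma$ is the usual one at a nondegenerate maximum of $g$.

For exact sampling, A3 holds if $\psi$ is analytic near $\theta^*$ and $|S|$ has an exponential moment under $\pi_{\theta^*}$. One takes $B=0$ and lets $K$ be the centered cumulant generating function.

A3 also holds, given A2, if $S$ is bounded, $P_{\theta^*}$ is uniformly ergodic and $\theta\mapsto P_\theta$ is analytic in the operator norm on bounded functions. In that case $e^K$ is the dominant eigenvalue of $u\mapsto P_\theta(e^{\langle\zeta,S-\bar S(\theta)\rangle}u)$, by Nagaev's perturbation argument [Hennion and Hervé (2001)]. This covers uniformly ergodic Gibbs samplers with bounded $S$ and analytic $\psi$. Metropolis kernels need not be analytic in $\theta$ and are not automatically covered.

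Define

$$\Xi:=\nabla^2_\zeta K(\theta^*,0),\qquad V:=(I-\Gamma)^{-1}\,\Xi\,(I-\Gamma)^{-\mathsf T}.$$

Thus $\Xi$ is the asymptotic covariance of the sampler, and $V$ is the usual covariance of averaged stochastic approximation [Polyak and Juditsky (1992)].

EXAMPLE (Gaussian posterior). Let $f:\mathbb R\to\mathbb R$ be real analytic, with $f(0)=f'(0)=0$ and $|f'|\le1/4$. Put $G_f(s):=s/2+f(s)$ and

$$\mu:=\mathcal N(0,1),\qquad S(z):=z,\qquad L(s;\theta):=s\theta-\int_0^\theta G_f^{-1}(y)\,dy.$$

Then $\pi_\theta=\mathcal N(\theta,1)$, $\hat\theta=G_f$ and $(\log g)''\le-1/3$. We sample exactly and start at $\theta_1=0$. This is an analytic problem, with $\theta^*=s^*=0$, $\Gamma=1/2$, $\Xi=1$ and $V=4$ for every $f$. With $\tilde S_0:=0$ and independent standard normal variables $\xi_k$,

$$\tilde S_k=\tfrac12\tilde S_{k-1}+f(\tilde S_{k-1})+m_k^{-1/2}\xi_k. \tag{2}$$

Put $c_k:=\sum_{j\ge k}2^{k-j}w_j$. Solving the linear part of (2) gives

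$$\Sigma=\sum_{k=1}^nc_k\{m_k^{-1/2}\xi_k+f(\tilde S_{k-1})\},\qquad \sum_{k=1}^nc_k=2-c_1. \tag{3}$$

## 2. The minimal simulation schedule.

We first explain informally where the exponent 3 comes from. With a constant sample size $m$, the iterates fluctuate around a biased value. For $m\gg D$, the bias agrees with a polynomial of degree $D$ in $1/m$, up to an error of order $2^{-D}$. We therefore take $D$ of order $\log M$ and extrapolate this polynomial to $1/m=0$. A polynomial of degree $D$ can be extrapolated stably over a fraction $D^{-2}$ of the interval on which it is observed. That interval has length at most of order $1/D$, so the largest sample size should be at least of order $D^3$.

THEOREM 1. *Let $\bar m=\bar m(M)\ge1$ and $\Lambda=\Lambda(M)\ge1$, with $\log\Lambda=o(\log M)$. The following statements are equivalent.*

(a) *As $M\to\infty$,*

$$\frac{\bar m\,(1+\log\Lambda)^2}{(\log M)^3}\to\infty .$$

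(b) *There are schemes with budget $M$ and sample sizes at most $\bar m(M)$ such that $\Sigma-s^*=O_P(\Lambda M^{-1/2})$ in every analytic problem.*

(c) *There are such schemes for which this bound holds in every problem of the Example.*

For $\Lambda=1$, the condition is $\bar m/(\log M)^3\to\infty$. If it fails, every sequence of schemes misses the rate $M^{-1/2}$ in some fixed problem with a strongly log-concave likelihood and exact sampling. Allowing the weights to depend on $\Gamma$ and $\Xi$ would not help, since these are the same throughout the Example.

For $\bar m=(\log M)^\beta$ with $1<\beta<3$, a loss $\Lambda=M^{o(1)}$ is achievable if and only if $\log\Lambda\gg(\log M)^{(3-\beta)/2}$.

Above the threshold nothing is lost in the covariance, and the budget need not be known in advance. For an infinite run, write $\mathcal E:=\{\tilde S_k\to s^*\}$. Statements conditional on $\mathcal E$ assume that $\mathbb P(\mathcal E)>0$.

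THEOREM 2. *Assume that $\bar m(M)/(\log M)^3\to\infty$.*

(i) *There are schemes with budget $M$, nondecreasing sample sizes at most $\bar m(M)$ and $\sum_k|w_k|\to1$, such that in every analytic problem*

$$M^{1/2}(\Sigma-s^*)\Rightarrow\mathcal N(0,V).$$

(ii) *If $\bar m$ is nondecreasing, there are an infinite schedule with $m_n\le\bar m(M_n)$ for large $n$, and deterministic weighted averages $\Sigma_n$ of $\tilde S_1,\dots,\tilde S_n$, such that in every analytic problem, conditionally on $\mathcal E$,*

$$M_n^{1/2}(\Sigma_n-s^*)\Rightarrow\mathcal N(0,V).$$

EXAMPLE [Gaussian posterior (continued)]. The negative weights in Theorem 2(i) have vanishing total mass, but they cannot be dropped. Suppose that all $w_k\ge0$ and all $m_k\le\bar m$. If $c_1>1/2$, the variance of $\Sigma$ for $f=0$ exceeds $1/(4\bar m)$. If $c_1\le1/2$, take $f=(1-\cos)/4$. Then $\mathbb Ef(\tilde S_k)\ge(1-e^{-1/(2\bar m)})/4$ for $k\ge1$, and (3) gives $\mathbb E\Sigma\ge1/(16\bar m)$. With nonnegative weights, a mean squared error $O(1/M)$ in both problems therefore requires $\bar m$ to be at least of order $M^{1/2}$.

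## 3. Polynomial schedules.

Let $\{m_n\}$ be nondecreasing, with $m_n\sim n^\alpha$ and $0<\alpha\le1$. A bias term $m_n^{-j}$ is negligible with respect to $M_n^{-1/2}$ exactly when $j>J$, where

$$J:=\Big\lfloor\frac{1+\alpha}{2\alpha}\Big\rfloor .$$

This suggests regressing $\tilde S_k$ on $1,m_k^{-1},\dots,m_k^{-J}$ by least squares with weights $m_k$, and keeping the intercept. For $J=0$ this would be the average of Fort and Moulines. The next theorem shows that the intercept is optimal once a suitable vanishing fraction of the iterates is discarded. Put

$$\mathcal C(\alpha):=\prod_{j=1}^J\Big(\frac{1+\alpha-j\alpha}{j\alpha}\Big)^2=\binom{1/\alpha}{J}^2 .$$

THEOREM 3. *Let $\{m_n\}$ be as above, and consider averages $\Sigma_n$ of $\tilde S_1,\dots,\tilde S_n$ with deterministic real weights that sum to one.*

(i) *There are weights, depending only on the schedule, such that in every analytic problem, conditionally on $\mathcal E$,*

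$$M_n^{1/2}(\Sigma_n-s^*)\Rightarrow\mathcal N(0,\mathcal C(\alpha)V).$$

(ii) *If the weights give $\Sigma_n-s^*=O_P(M_n^{-1/2})$ in every problem of the Example, then the Gaussian variables $\Sigma_n$ obtained for $f=0$ satisfy*

$$\liminf_n M_n\operatorname{Var}(\Sigma_n)\ge\mathcal C(\alpha)V.$$

| $\alpha$ | $1$ | $1/2$ | $1/3$ | $1/4$ | $1/10$ |
|---|---|---|---|---|---|
| $\mathcal C(\alpha)$ | $1$ | $4$ | $9$ | $36$ | $63504$ |

The linear schedule thus costs nothing, although it violates (1). Slow polynomial schedules are expensive, whereas the much smaller sample sizes of Theorem 2 are not. The cost comes from the way a polynomial schedule divides the budget among the sample sizes.

## 4. A holomorphic Poisson equation.

Fix an analytic problem. In this section, $C$ denotes constants that depend only on this problem.

The matrix $\Gamma$ has real eigenvalues, so it is similar to a real triangular matrix with arbitrarily small off-diagonal entries. After an affine change of $S$, we may therefore assume that $s^*=0$ and that $\Gamma$ is a strict contraction for the maximum norm $|\cdot|$.

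For a power series $F=\sum_\nu F_\nu x^\nu$, put $\|F\|:=\sum_\nu|F_\nu|r^{|\nu|}$, where $|\nu|$ is the total degree. This norm is submultiplicative. For a vector of series we take the maximum over the components. Choose $\gamma<1$ and a small $r>0$ such that $\|G\|\le\gamma r$, and such that $(\hat\theta(x),\zeta)$ lies in the neighborhood of A3 for all complex $|x|\le2r$ and $|\zeta|\le r$. Note that

$$|F(x)|\le\|F\|\,|x|/r\qquad\text{if }F(0)=0\text{ and }|x|\le r. \tag{4}$$

Let $\varepsilon:=m^{-1}\sum_{j=1}^mS(Z_j)-G(x)$ be the error of one E step at the parameter $\hat\theta(x)$. Define $p_\nu(x,h)$ by

$$\exp\{h^{-1}K(\hat\theta(x),h\xi)+B(\hat\theta(x),h\xi)\}=\sum_\nu p_\nu(x,h)\,\xi^\nu/\nu!. \tag{5}$$

Each $p_\nu$ is a polynomial in the complex variable $h$. Moreover $p_0=1$, and $p_\nu(x,0)=0$ for $\nu\ne0$.

LEMMA 4. *There is $C_1$ such that, for $k:=|\nu|\ge1$ and real $|x|\le r$,*

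$$\|p_\nu(\cdot,h)\|\le(C_1k|h|)^{k/2}\qquad\text{if }k|h|\le r^2, \tag{6}$$

$$|\mathbb E\varepsilon^\nu-p_\nu(x,1/m)|\le\varrho^m(C_1k/m)^{k/2}\qquad\text{if }k/m\le r^2. \tag{7}$$

PROOF. On the polydisc $|\xi|\le(k/|h|)^{1/2}$ we have $|h\xi|\le r$. There the left-hand side of (5) is bounded by $e^{Ck}$, for $|x|\le2r$. Cauchy's inequality gives

$$|p_\nu(x,h)|\le\nu!\,(|h|/k)^{k/2}e^{Ck}.$$

Since $\nu!\le k^k$ and $\|F\|\le2^q\sup_{|x|\le2r}|F|$, (6) follows.

Now apply Cauchy's inequality on $|\zeta|\le r$ to the difference in A3. It bounds the left-hand side of (7) by $C\varrho^m\nu!\,(mr)^{-k}\le C\varrho^m(k/m)^{k/2}$. □

In particular, for $k=|\nu|\le r^2m$ and uniformly in real $|x|\le r$,

$$|\mathbb E\varepsilon^\nu|\le2(C_1k/m)^{k/2},\qquad m\operatorname{Cov}(\varepsilon)=\nabla_\zeta^2K(\hat\theta(x),0)+O(1/m). \tag{8}$$

PROPOSITION 5. *There are $\kappa>0$ and $C<\infty$ with the following property. For every integer $D\ge1$, there are a vector $b(h)$ and a vector $u_h$ of polynomials of degree at most $D$, holomorphic in $|h|\le\kappa/D$ and real for real $h$, such that*

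$$|b(h)|+\|u_h\|\le C,\qquad u_h(0)=0,\qquad b(0)=0,\qquad \nabla u_0(0)=(I-\Gamma)^{-1}.$$

*Moreover, for $h=1/m\le\kappa/D$ and real $|x|\le r/2$,*

$$\big|\mathbb E\,u_h(G(x)+\varepsilon)-u_h(x)+x-b(h)\big|\le C2^{-D}. \tag{9}$$

PROOF. For a polynomial $u$ of degree at most $D$, define

$$\mathcal T_hu(x):=\sum_\nu\frac{\partial^\nu u(G(x))}{\nu!}\,p_\nu(x,h).$$

Fix $\gamma_1\in(\gamma,1)$. Choose $\kappa\le r^2$ so small that $(C_1\kappa)^{1/2}\le(\gamma_1-\gamma)r$ and $\varrho^{1/\kappa}\le1/2$. For $|h|\le\kappa/D$ and $|\nu|\le D$, (6) yields

$$\|\mathcal T_hx^\nu\|\le\sum_{\nu'\le\nu}\binom{\nu}{\nu'}(\gamma r)^{|\nu-\nu'|}\{(\gamma_1-\gamma)r\}^{|\nu'|}=(\gamma_1r)^{|\nu|}. \tag{10}$$

Hence $\|\mathcal T_hu\|\le\gamma_1\|u\|$ whenever $u(0)=0$.

Let $\Pi$ retain the terms of degrees $1,\dots,D$ of a series, and let $\mathrm{id}(x):=x$. Acting componentwise, put

$$u_h:=\sum_{j\ge0}(\Pi\mathcal T_h)^j\,\mathrm{id},\qquad b(h):=(\mathcal T_hu_h)(0).$$

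The series converges uniformly in $h$, and $\|u_h\|\le r/(1-\gamma_1)$. Since $\mathcal T_0u=u\circ G$, the assertions at $h=0$ hold.

By construction, $\mathcal T_hu_h-u_h+\mathrm{id}-b(h)$ consists of the terms of $\mathcal T_hu_h$ of degree greater than $D$. On $|x|\le r/2$, it is therefore at most $2^{-D}\|u_h\|$.

Finally, $\mathbb Eu_h(G(x)+\varepsilon)$ is obtained from $\mathcal T_hu_h(x)$ by replacing $p_\nu(x,h)$ with $\mathbb E\varepsilon^\nu$. By (7) and the computation in (10), this changes the value by at most $\varrho^m\|u_h\|\le2^{-D}\|u_h\|$. □

From now on, $D=D(M):=\lceil2\log_2M\rceil$. Consider $n\le M$ iterations whose smallest sample size $m_*$ satisfies $m_*/\log M\to\infty$. Put $\delta_M:=(4C_1D/m_*)^{1/2}$, which tends to zero.

By (8) with $k=2D$ and Markov's inequality, $\mathbb P(|\varepsilon|>\delta_M)\le2q\,2^{-D}\le2q/M^2$. Hence, with probability at least $1-2q/M$,

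$$|\tilde S_k|\le\gamma|\tilde S_{k-1}|+\delta_M\qquad\text{for all }k\le n\text{ such that }|\tilde S_{k-1}|\le r/2. \tag{11}$$

For weights $w_1,\dots,w_n$, set $w_0=w_{n+1}:=0$ and

$$\sigma^2:=\sum_{k=1}^n\frac{w_k^2}{m_k},\qquad \tau:=\sum_{k=0}^n|w_{k+1}-w_k|+D\max_k|w_k|\sum_{k=1}^{n-1}\Big|\frac1{m_{k+1}}-\frac1{m_k}\Big| .$$

PROPOSITION 6. *Let the recursion start from a statistic $\tilde S_0$ that tends to $0$ in probability as $M\to\infty$. Assume that:*

(i) *$n\le M$ and $m_*/\log M\to\infty$;*

(ii) *$\tau=O(\sigma)$;*

(iii) *for some $d=d(M)$, $\sum_kw_km_k^{-j}=0$ for $1\le j\le d$, and*

$$\Big(\frac{D}{\kappa m_*}\Big)^{d+1}\sum_k|w_k|=o(\sigma).$$

*Then $\sigma^{-1}\sum_kw_k\tilde S_k\Rightarrow\mathcal N(0,V)$.*

PROOF. By (11), there is $\eta_M\to0$ such that $\max_{0\le k\le n}|\tilde S_k|\le\eta_M$ with probability tending to one. Let $\{\mathcal F_k\}$ be the natural filtration. Write $U_k:=u_{1/m_k}$, $v_k:=U_k-\mathrm{id}$ and

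$$\Delta_k:=\{U_k(\tilde S_k)-\mathbb E[U_k(\tilde S_k)\mid\mathcal F_{k-1}]\}\,\mathbb 1\{|\tilde S_{k-1}|\le\eta_M\}.$$

On the event above, (9) gives

$$\tilde S_k=b(1/m_k)+\{v_k(\tilde S_{k-1})-v_k(\tilde S_k)\}+O(M^{-2})+\Delta_k .$$

We multiply by $w_k$, sum over $k$, and consider the four terms in turn.

The function $b$ is bounded on the disc of radius $\kappa/D$. At $1/m_k$, it differs from its Taylor polynomial of degree $d$ by at most $C(D/(\kappa m_*))^{d+1}$. Since $b(0)=0$, (iii) shows that the first term contributes $o(\sigma)$.

By Cauchy's inequality, $\|u_h-u_{h'}\|\le CD|h-h'|$ on the disc of radius $\kappa/(2D)$. Summation by parts and (4) then bound the second contribution by $C\tau\eta_M=o(\sigma)$. The third is $O(\tau/M)$, because $\max_k|w_k|\le\tau$.

For the last term, put $y:=G(\tilde S_{k-1})$ and $\varepsilon:=\tilde S_k-y$. On $\{|\tilde S_{k-1}|\le\eta_M\}$ we have $|\partial^\nu U_k(y)|/\nu!\le C(2/r)^{|\nu|}$. By (8), the conditional $L^4$ norm of $U_k(y+\varepsilon)-U_k(y)-\nabla U_k(y)\varepsilon$ is at most

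$$C\sum_{j=2}^D(Cj/m_k)^{j/2}=O(1/m_k).$$

Also $\nabla U_k(y)=(I-\Gamma)^{-1}+O(\eta_M+D/m_*)$. Using (8) again, we obtain, uniformly in $k$,

$$m_k\mathbb E[\Delta_k\Delta_k^{\mathsf T}\mid\mathcal F_{k-1}]=(V+o(1))\mathbb 1\{|\tilde S_{k-1}|\le\eta_M\},\qquad \mathbb E|\Delta_k|^4\le Cm_k^{-2}.$$

Lyapunov's condition holds, since $\sigma^{-4}\sum_kw_k^4m_k^{-2}\le\tau^2/(m_*\sigma^2)\to0$. The martingale central limit theorem [Hall and Heyde (1980), Corollary 3.1] completes the proof. □

REMARK 7. In an infinite run, suppose that (i)–(iii) hold for the iterations $k_0<k\le n$, where $k_0\to\infty$, and that earlier weights vanish. Then the conclusion holds conditionally on $\mathcal E$. Indeed, there are events $\mathcal E'\in\mathcal F_{k_0}$ with $\mathbb P(\mathcal E'\triangle\mathcal E)\to0$. Under $\mathbb P(\cdot\mid\mathcal E')$, the transitions after $k_0$ are unchanged and $\tilde S_{k_0}\to0$ in probability.

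## 5. Proofs of Theorem 2 and of the upper bound in Theorem 1.

**5.1. *Extrapolation from integer sample sizes.***

LEMMA 8. *Let $D\ge2$ and $Q\ge16D^3$. Let $t$ be either a number in $(0,1]$ or a positive integer at most $D/2$. There are integers*

$$4Q/t^2\ge n_0>n_1>\dots>n_D=\lfloor Q/D^2\rfloor$$

*and nonzero reals $a_0,\dots,a_D$ such that $\sum_i|a_i|\le e^{11t}$ and*

$$\sum_{i=0}^Da_i\,p(1/n_i)=p(0)\qquad\text{for every polynomial }p\text{ of degree at most }D. \tag{12}$$

PROOF. Put $y_i:=\max\{i,(i+t)/2\}$ and $n_i:=\lfloor Q/y_i^2\rfloor$. Then $i\le y_i\le D$ and $|y_i-y_j|\ge|i-j|/2$. For $j\ne i$,

$$\delta_{ij}:=\Big|\frac Q{y_i^2}-\frac Q{y_j^2}\Big|^{-1}\le\frac{y_i^2y_j}{Q|y_i-y_j|}\le\frac{y_i^2}{8D^2}\le\frac18 .$$

Hence the $n_i$ are distinct, and rounding multiplies the distance between $Q/y_i^2$ and $Q/y_j^2$ by at least $1-\delta_{ij}\ge e^{-2\delta_{ij}}$. The Lagrange coefficients $a_i:=\prod_{j\ne i}n_i/(n_i-n_j)$ satisfy (12), and

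$$|a_i|\le e^{y_i^2/(4D)}\prod_{j\ne i}\frac{y_j^2}{|y_j^2-y_i^2|}. \tag{13}$$

*First case: $i\ge t$.* Here $y_i=i\ge1$, and

$$\prod_{1\le j\le D,\ j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2\,(D!)^2}{(D-i)!\,(D+i)!}=2\prod_{j=1}^i\Big(1-\frac i{D+j}\Big)\le2e^{-i^2/(2D)} .$$

The factor $j=0$ in (13) is at most $t^2/(3i^2)$. For $1\le j<t$, the factor in (13) is at most $2t^2/j^2$ times the corresponding factor above. The other factors coincide. Therefore

$$|a_i|\le\frac{2t^2}{3i^2}\prod_{1\le j<t}\frac{2t^2}{j^2}.$$

If $t\le1$, then $\sum_{i\ge1}|a_i|\le2t^2$. Since $\sum_ia_i=1$, we get $\sum_i|a_i|\le1+4t^2$, which proves the lemma for such $t$. If $t$ is an integer, then $\sum_{i\ge t}|a_i|\le2t^2(2e^2)^t$.

*Second case: $i<t$, with $t\ge2$ an integer.* Now $y_i\le t$, and the exponential in (13) is at most $e^t$. The factors with $j\le2t$ are at most $4t/|i-j|$, so their product is at most

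$$\frac{(4t)^i}{i!}\,\frac{(4t)^{2t-i}}{(2t-i)!}\le e^{8t}.$$

The remaining factors have product at most $\prod_{j>2t}(1-t^2/j^2)^{-1}\le e^t$. Altogether,

$$\sum_i|a_i|\le te^{10t}+2t^2(2e^2)^t\le e^{11t}. \qquad □$$

**5.2. *Construction of the schemes.*** We may replace $\bar m$ by $\min\{\bar m,(\log M)^4\}$. Suppose that $t=t(M)$ is admissible in Lemma 8 and that $Q:=\bar mt^2/4$ satisfies $Q/D^3\to\infty$. Then $n_0\le\bar m$ and $n_D/D\to\infty$. For large $M$, put

$$A:=\sum_i|a_i|,\qquad M':=M-(2D+1)n_0,\qquad N_i:=\Big\lceil\frac{M'|a_i|}{An_i}\Big\rceil .$$

The scheme begins with $D$ iterations of size $n_D$ and weight zero. Then, for $i=D,D-1,\dots,0$, it performs $N_i$ iterations of size $n_i$, each with weight $a_i/N_i$. The number of simulations lies between $M'$ and $M$, and the weights sum to one.

By A1, each fixed iterate converges in probability to the corresponding EM iterate. By A2, some fixed iterate thus satisfies $|\tilde S_k|\le r/2$ with probability tending to one. By (11), $\tilde S_D\to0$ in probability.

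We apply Proposition 6 to the remaining iterations. The Cauchy–Schwarz inequality and the choice of $N_i$ give

$$\frac{A^2}M\le\sigma^2=\sum_i\frac{a_i^2}{N_in_i}\le\frac{A^2}{M'} .$$

Moreover $\max_k|w_k|\le An_0/M'$, so $\tau=O(DAn_0/M)=o(\sigma)$. Condition (iii) holds with $d=D$, by (12) and because $A2^{-D}=o(\sigma)$. Hence

$$A^{-1}M^{1/2}(\Sigma-s^*)\Rightarrow\mathcal N(0,V). \tag{14}$$

PROOF OF (a) ⇒ (b) IN THEOREM 1. Take $t:=\lceil(1+\log\Lambda)/11\rceil$, which is $o(D)$. By (a), $Q/D^3\to\infty$. Since $A\le e^{12}\Lambda$, the claim follows from (14). □

PROOF OF THEOREM 2. For (i), take $t:=(D^3/\bar m)^{1/4}\to0$. Then $Q/D^3\to\infty$ and $A\to1$.

For (ii), run the schemes of (i) with budgets $j^3$, $j\ge j_0$, one after another, without resetting the parameter. At iteration $n$, let $N$ be the index of the last completed scheme, so that $M:=M_n\sim N^4/4$. Let $\Sigma_n$ be the average of the outputs with $N^{1/2}<j\le N$, with weights proportional to $j^3$.

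On this range $\log j\asymp\log M$, so $m_*/\log M\to\infty$. We have $\sigma^2\sim1/M$, $\sum_k|w_k|\to1$ and $\max_k|w_k|=O((\log M)^4/M)$. The weights and the sample sizes change $O(N\log M)$ times, so $\tau=o(\sigma)$.

Each scheme used satisfies (12) up to degree $d:=\lceil3\log_2N\rceil$, and $2^{-d}\le N^{-3}=o(\sigma)$. Proposition 6 and Remark 7 now give the result. □

## 6. Proof of the lower bound in Theorem 1.

Clearly (b) implies (c). Assume that (c) holds and (a) fails. We restrict $M$ to a subsequence along which

$$\bar m(1+\log\Lambda)^2=O((\log M)^3). \tag{15}$$

We show that the bias is small for every $f$, that its linearization at zero is large for some $f$, and that these facts are incompatible.

LEMMA 9. *There is a nonzero finite measure $\omega$ on $[0,1/2]$ such that every function $F$ holomorphic in the unit disc, with $|F|\le1$, satisfies*

$$\log|F'(0)|\le\log(4/3)+\int\log|F|\,d\omega .$$

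PROOF. Let $\omega_z$ be the harmonic measure at $z$ of the disc slit along $[0,1/2]$, restricted to the slit. Since $\log|F|$ is subharmonic and nonpositive, $\log|F(z)|\le\int\log|F|\,d\omega_z$. By Harnack's inequality, the measures $\omega_z$ with $|z|=3/4$ all dominate a fixed positive multiple $\omega$ of $\omega_{3/4}$. Apply Cauchy's inequality on this circle. □

Let $\omega_0$ be the mass of $\omega$, and put $\eta:=\omega_0/7<1$.

*Step 1: the bias is small.* For $f=0$, (3) shows that $\Sigma$ is a centered Gaussian variable with variance $\varsigma^2:=\sum_kc_k^2/m_k$. By (c), $\varsigma=O(\Lambda M^{-1/2})$. Consequently

$$W:=1+\sum_k|c_k|\le1+\varsigma M^{1/2}=O(\Lambda),\qquad |c_1|\le\varsigma\bar m^{1/2}\to0. \tag{16}$$

For general $f$, we have $|G_f'|\le3/4$. Differentiating (3) with respect to each $\xi_i$ and using the Gaussian Poincaré inequality, we get

$$\operatorname{Var}(\Sigma)\le\sum_i\frac1{m_i}\Big(\sum_{k\ge i}(3/4)^{k-i}|c_k|\Big)^2. \tag{17}$$

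This is at most $16\sum_kc_k^2\le16\bar m\varsigma^2\le M^{-1+o(1)}$. Together with (c) and Chebyshev's inequality, it gives

$$|\mathbb E\Sigma|\le M^{-1/2+o(1)}\qquad\text{for each fixed }f\text{ in the Example}. \tag{18}$$

*Step 2: the linearized bias is large.* Let $Y_k$ solve (2) with $f=0$. Then $Y_k\sim\mathcal N(0,2\beta_k)$, with $\beta_k\ge1/(2\bar m)$ for $k\ge1$. Define

$$\ell_M(f):=\sum_{k\ge2}c_k\mathbb Ef(Y_{k-1}),\qquad H(z):=\sum_{k\ge2}c_k(e^{-z\beta_{k-1}}-1).$$

For $f_y(x):=\cos(yx)-1$, we have $\ell_M(f_y)=H(y^2)$.

In the right half-plane, $|H|\le2W$. By (3) and (16), $\sum_{k\ge2}c_k\ge3/2$ for large $M$. Hence, for any $T>0$,

$$|H(z_0)|\ge1\qquad\text{at }z_0:=2T+2\bar m\log(2W).$$

The map $z\mapsto(z^2-T^2)^{1/2}$ sends the right half-plane slit along $[0,T]$ onto the right half-plane, and the slit onto $[-iT,iT]$. The harmonic measure of the slit at $z_0$ is therefore

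$$\vartheta=\frac2\pi\arcsin\frac T{z_0}\ge\frac{2T}{\pi z_0}.$$

The two-constants theorem [Ransford (1995), Section 4.3] gives $1\le(2W)^{1-\vartheta}(\max_{[0,T]}|H|)^\vartheta$. Thus

$$\max_{[0,T]}|H|\ge\exp\Big\{-\pi\log(2W)-\frac{\pi\bar m\log^2(2W)}T\Big\}.$$

Take $T:=(R\log M)^2$, where $R\ge1$ is a constant. By (15) and (16), $R$ can be fixed so that the right-hand side is at least $M^{-\eta}$ for large $M$.

Put $a:=\eta/R$. Let $\mathcal B$ be the real Banach space of bounded holomorphic functions on the strip $|\operatorname{Im}x|<a$ that are real on $\mathbb R$ and satisfy $f(0)=f'(0)=0$, with the supremum norm. For $0\le y\le R\log M$ we have $\|f_y\|_{\mathcal B}\le2M^\eta$. The norm of $\ell_M$ on $\mathcal B$ is therefore at least $M^{-2\eta}/2$.

By the uniform boundedness principle, $M^{3\eta}\ell_M(f)$ is unbounded for some $f\in\mathcal B$. Rescale $f$ so that $\|f\|_{\mathcal B}\le a/4$. Then $|f'|\le1/4$ on $\mathbb R$ and, along a further subsequence,

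$$|\ell_M(f)|\ge M^{-3\eta}. \tag{19}$$

*Step 3: conclusion.* For complex $|z|<1$, let $X_k(z)$ solve (2) with $zf$ in place of $f$. By induction, $|\operatorname{Im}X_k(z)|\le a/2$, so $X_k$ is well defined and holomorphic in $z$. The function

$$F_M(z):=\frac zW\sum_{k\ge2}c_k\mathbb Ef(X_{k-1}(z))$$

is holomorphic and bounded by one, and $F_M'(0)=\ell_M(f)/W$.

For $z\in[0,1/2]$, $WF_M(z)$ equals $\mathbb E\Sigma$ in the problem defined by $zf$. By (18), $\limsup_M\log|F_M(z)|/\log M\le-1/2$. These ratios are nonpositive, so Lemma 9 and Fatou's lemma give

$$\limsup_M\frac{\log|F_M'(0)|}{\log M}\le-\frac{\omega_0}2 .$$

Since $W=M^{o(1)}$, (19) shows that the left-hand side is at least $-3\eta=-3\omega_0/7$. This is a contradiction. □

## 7. Proof of Theorem 3.

For $0\le\delta<1$, define

$$I_\delta:=\min\Big\{(1+\alpha)\int_\delta^1p(x^{-\alpha})^2x^\alpha\,dx:\ \deg p\le J,\ p(0)=1\Big\}.$$

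We use Müntz's distance formula [Borwein and Erdélyi (1995), Section 4.2]. For distinct exponents $\lambda_j>-1/2$, the squared distance in $L^2[0,1]$ from $x^{\lambda_0}$ to the span of $x^{\lambda_1},\dots,x^{\lambda_d}$ is

$$\frac1{2\lambda_0+1}\prod_{j=1}^d\Big(\frac{\lambda_0-\lambda_j}{\lambda_0+\lambda_j+1}\Big)^2 .$$

With $\lambda_j:=\alpha/2-j\alpha$, this gives $I_0=1/\mathcal C(\alpha)$. In the borderline case $\lambda_J=-1/2$, the integral is finite only if $\deg p<J$. The $J$th factor of $\mathcal C(\alpha)$ then equals one, so the identity still holds. In all cases, the minimizer $p^*$ for $\delta=0$ has degree less than $(1+\alpha)/(2\alpha)$.

For $\delta\le1/2$, the minimizers have bounded coefficients, because $I_\delta\le1$ and the integral over $[1/2,1]$ is a positive definite form. Monotonicity and Fatou's lemma then show that $I_\delta\to I_0$ as $\delta\to0$.

PROOF OF (i). Fix $\delta\in(0,1/2]$. Give weight zero to $k\le\delta n$, and put

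$$w_k:=\frac{m_k}{M_n}\,p_n(m_n/m_k),\qquad\delta n<k\le n.$$

Here $p_n$ is the polynomial of degree at most $J$ for which $\sum_kw_k=1$ and $\sum_kw_k(m_n/m_k)^j=0$ for $1\le j\le J$.

The matrix of this linear system converges to the Gram matrix of the form defining $I_\delta$. Hence $p_n$ exists for large $n$ and converges to the corresponding minimizer divided by $I_\delta$. In particular,

$$M_n\sigma^2=\sum_kw_k\,p_n(m_n/m_k)=p_n(0)\to1/I_\delta .$$

We have $\sum_k|w_k|=O(1)$ and $m_*\asymp n^\alpha$. Since $(J+1)\alpha>(1+\alpha)/2$, conditions (i) and (iii) of Proposition 6 hold with $M=M_n$ and $d=J$. Monotonicity of the schedule gives $\tau=O(m_n/M_n)=O(1/n)$.

If $\alpha<1$, it follows that $\tau=o(\sigma)$. If $\alpha=1$, then $J=1$ and $w_k=\{p_n(0)m_k+p_n'(0)m_n\}/M_n$, so $\limsup_n\tau/\sigma$ is bounded uniformly in $\delta\le1/2$.

These estimates involve only the schedule, apart from the constant factor $\kappa^{-J-1}$. We may therefore choose $\delta=\delta_n\to0$, independently of the problem and so slowly that $\delta_nn\to\infty$, conditions (i)–(iii) remain valid and $M_n\sigma^2\to\mathcal C(\alpha)$. Proposition 6 and Remark 7 conclude the proof. □

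PROOF OF (ii). We keep the notation $c_k$, $\varsigma$ and $Y_k$ of Section 6. The case $f=0$ gives $\varsigma^2=O(1/M_n)$. Hence $c_1\to0$ and $\sum_kc_k\to2$.

For $k\ge i$ we have $m_k/m_i\le C(1+k-i)$. By (17) and Young's convolution inequality, $\operatorname{Var}(\Sigma_n)\le C\varsigma^2$ for every $f$. The hypothesis therefore implies $\mathbb E\Sigma_n=O(M_n^{-1/2})$ for every $f$.

Fix an integer $j$ with $1\le j<(1+\alpha)/(2\alpha)$, and take $f(x):=(\sin x)^{2j}/(8j)$. From $|\tilde S_k|\le\frac34|\tilde S_{k-1}|+m_k^{-1/2}|\xi_k|$, we get $\tilde S_k=O(m_k^{-1/2})$ in every $L^p$ with $p<\infty$. Since $f(x)=O(x^2)$, (2) then gives $\tilde S_k-Y_k=O(m_k^{-1})$ in these spaces. Also $m_k\operatorname{Var}(Y_k)\to4/3$. Thus $m_k^j\,\mathbb Ef(\tilde S_{k-1})$ has a positive limit.

By (3), there is a sequence $\eta_k\to0$ such that

$$\sum_{k\le n}c_km_k^{-j}(1+\eta_k)=O(M_n^{-1/2})=o(m_n^{-j}).$$

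By the choice of $j$, $\sum_{k\le n}m_k^{1-2j}\asymp M_nm_n^{-2j}\to\infty$. Hence

$$\Big|\sum_{k\le n}c_km_k^{-j}\eta_k\Big|\le\varsigma\Big(\sum_{k\le n}\eta_k^2m_k^{1-2j}\Big)^{1/2}=o(m_n^{-j}).$$

We conclude that $\sum_kc_k(m_n/m_k)^j\to0$ for each such $j$, and so $\sum_kc_k\,p^*(m_n/m_k)\to2$. By the Cauchy–Schwarz inequality,

$$4+o(1)\le\varsigma^2\sum_{k\le n}m_k\,p^*(m_n/m_k)^2=\varsigma^2M_n(I_0+o(1)).$$

The last equality follows by expanding the square, since every power of $k$ that occurs has exponent greater than $-1$. As $V=4$ and $I_0=1/\mathcal C(\alpha)$, this proves (ii). □
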